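\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{\Large\bf A Short Proof of Periodic Safety for Multi-rate Control under a Sharp Timing Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the periodic safety theorem of Garg, Cosner, Rosolia, Ames and Panagou, in corrected form. One scalar inequality replaces the computation of a domain of attraction, a fixed-time stability theorem and a barrier invariance theorem. The statement needs correction because it is false as printed. We first fix the signs in one constraint and state two terminal conditions, all as the original proof uses them. We then prove the theorem under a timing condition on the design parameters, and show that it has a counterexample whenever this condition fails. The proof therefore covers every choice of parameters for which the theorem is true. This includes the range $d^2-c^2\le 2k^\mu$ on which the original argument tacitly relies.
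\end{abstract}

\section{Introduction}
A controller that follows a periodically updated plan has two duties. It must keep the state safe between updates, and it must deliver the state, on time, to a place from which a new plan exists. Quadratic programs (QPs) built on control barrier functions address the first duty \cite{ames}. Fixed-time stability \cite{polyakov} addresses the second, and was adapted to bounded inputs in \cite{gap,gp} by adding a slack term to the Lyapunov inequality.

Building on the multi-rate architecture of \cite{ra}, Garg, Cosner, Rosolia, Ames and Panagou \cite{source} paired such a QP with a Model Predictive Control (MPC) planner. Their main result \cite[Theorem~1]{source} asserts \emph{periodic safety}: if the planner is initially feasible, the state never leaves a safe set and lies in a given subset of it at every update.\footnote{All statements about \cite{source}, and its numbering, refer to the arXiv text.} The later tutorial \cite{tutorial} describes the framework without a proof, and we know of no proof other than the original one.

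That proof establishes three facts in turn: a large ball around the next waypoint is invariant, a small ball is reached in time, and the small ball is invariant. For the first two, it splits into cases according to the size of the slack, computes a domain of attraction from a root of a quadratic, and invokes \cite[Theorem~1]{gp}. The latter result has three cases of its own, and its settling-time bounds involve an arctangent, partial fractions and a limiting argument. The third fact is taken from \cite{ames}.

In this note, we show instead that a single function of the state, the worst-case time still needed to reach the small ball, stays below a straight line that vanishes at the next update. This gives containment and arrival together, and uses only the chain rule and the mean value theorem. We obtain two results. First, Theorem~\ref{th:main} proves periodic safety under the assumptions of \cite{source}, read as in Remarks~\ref{rem:sign} and~\ref{rem:terminal}, and the timing condition \eqref{eq:timing}. Second, Theorem~\ref{th:sharp} gives a counterexample for every choice of parameters that violates \eqref{eq:timing}. The statement in \cite{source} has no such condition, so it cannot be proved verbatim. The counterexamples only justify the corrections and play no part in the proof.

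The ingredients have earlier sources. The substitution $w=V^{1/\mu}$ and the resulting settling-time integral appear in \cite{gap,gp}, and integral criteria for finite-time convergence go back to \cite{haimo,mp}. Building a Lyapunov function from the settling time is an idea of \cite{bb}. Sets that shrink on a schedule are used for control design in \cite{ld,tubes}, whereas here such a set serves only in the analysis. The planner is handled by the usual shifting argument \cite{mayne}, as it is in \cite{source}. Our contribution is the reduction of the tracking analysis to one inequality, together with the exact range of validity of the theorem.

\textit{Notation:} We write $\oplus$ and $\ominus$ for the Minkowski sum and the Pontryagin difference, $\|\cdot\|$ for the Euclidean norm, and $[s]_+=\max\{0,s\}$. For $i\ge1$, we set $\cT_i=[(i-1)T,iT)$.

\section{Problem formulation}
This section and the next recall the setting of \cite{source}.

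\noindent\textbf{System Model}: The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\quad u\in\cU=\{u\mid A_uu\le b_u\},
\end{equation}
with $x\in\R^{n_x}$ and $u\in\R^{n_u}$, where $f$ and $g$ are locally Lipschitz and vanish at the origin. Fix a period $T>0$ and radii $0<c<d$. Let $\cC$ and $\cD$ be the closed balls of radii $c$ and $d$ about the origin. We are given a safe set $\cX$ and a set $\cX_T\subset\cX\ominus\cD$.

\begin{definition}[\textbf{Periodic safety}]
A trajectory of \eqref{eq:sys} is periodically safe if
\begin{equation}\label{eq:goal}
x(t)\in\cX\ \ \forall t\ge0,\qquad x(iT)\in\cX_T\ \ \forall i=0,1,\dots
\end{equation}
\end{definition}

\section{Multi-Rate Control}
The input is $u=u_m+u_l$. The planner updates $u_m\in\cU_m\subset\cU$ once per period, and the low-level controller updates $u_l$ continuously.

\subsection{High-level planning}
\noindent\textbf{Model Predictive Control:} Given a linear reference model $(A,B)$, let $\bar A=e^{AT}$ and $\bar B=\int_0^Te^{As}B\,ds$. For a horizon $N\ge1$, the planner solves at time $iT$
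\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{z,v}\ \ &\sum_{j=0}^{N-1}\big(z_j^\top Qz_j+v_j^\top Rv_j\big)+z_N^\top Q_fz_N\\
\text{s.t.}\ \ &z_{j+1}=\bar Az_j+\bar Bv_j,\quad v_j\in\cU_m,\\
&\|z_{j+1}-z_j\|\le d-c,\label{eq:rate}\\
&z_j\in\cX_T\ominus\cC,\quad z_N\in\cX_F,\label{eq:state}\\
&\|x(iT)-z_0\|\le c,\label{eq:init}
\end{align}
\end{subequations}
where $j=0,\dots,N-1$ and $\cX_F$ is a terminal set. An optimal plan provides the input $u_m=v_0$ on $\cT_{i+1}$ and the waypoint $y_{i+1}=z_1$. In \cite{source} this waypoint is written $z^-((i+1)T)$.

\subsection{Low-level control synthesis}
Let $\cC_i=\{y_i\}\oplus\cC$, $\cD_i=\{y_i\}\oplus\cD$ and
\[
h_i(x)=\tfrac12c^2-\tfrac12\|x-y_i\|^2 .
\]
On $\cT_i$ the controller applies $u_l^\star$, where $(u_l^\star,\delta^\star)$ solves
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{u_l,\delta}\ \ &\tfrac12\|u_l\|^2+\tfrac12\delta^2+q\delta\\
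\text{s.t.}\ \ &u_m+u_l\in\cU,\label{eq:input}\\
&L_fh_i+L_gh_i\,(u_m+u_l)\ge-\delta|h_i|\nonumber\\
&\qquad+\alpha[-h_i]_+^{1+1/\mu}+\alpha[-h_i]_+^{1-1/\mu}.\label{eq:barrier}
\end{align}
\end{subequations}
Here $q>0$, $\mu>1$ and
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{\frac{\mu k}{(1-k)T},\ \frac{\mu\pi}{T\sqrt{1-r_0^2}}\Big\},
\end{equation}
with $0<k<1$ and $0\le r_0<1$. Allowing $r_0=0$ covers both formulas for $\alpha$ given in \cite{source}.

\begin{remark}\label{rem:sign}
In \cite{source}, constraint \eqref{eq:barrier} is printed with $-\delta h_i$ and with fractional powers of $\min\{0,h_i\}$. The two forms agree on $\cC_i$. Outside $\cC_i$, ours is inequality (7) of \cite{gp} for $V=-h_i$, which is the inequality that the proof in \cite{source} uses. The printed sign cannot be the intended one there: it gives $\delta^\star\le-q$ for every plant, so an upper bound on $\delta^\star$ would say nothing. Our proof does not depend on the sign given to the slack term inside $\cC_i$.
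\end{remark}

\section{Closed-loop Properties}
The argument has two steps.
\begin{itemize}
\item[A.] Lemma~\ref{lem:tube} shows that a trajectory starting in $\cD_i$ stays in $\cD_i$ and ends the period in $\cC_i$, provided a timing condition holds. Lemma~\ref{lem:timing} checks this condition in the two regimes for which \eqref{eq:alpha} was designed.
\item[B.] Theorem~\ref{th:main} chains the periods together.
\end{itemize}
As in \cite{source}, the closed loop is taken to be well posed. That is, whenever \eqref{eq:mpc} is feasible, its minimum is attained and the trajectory continues up to and including the next update time. Uniqueness is not needed.

\subsection{Convergence within One Period}

\begin{assumption}\label{as:1}
For every $i$, $x\in\partial\cC_i$ and $u_m\in\cU_m$, some $u_l$ with $u_m+u_l\in\cU$ satisfies $L_fh_i(x)+L_gh_i(x)(u_m+u_l)\ge0$.
\end{assumption}

This says that \eqref{eq:qp} is feasible where $h_i=0$. Elsewhere, $u_l=0$ and a large $\delta$ are feasible (cf.\ \cite[Lemma~3]{gp}). The cost is a strictly convex quadratic, so \eqref{eq:qp} always has exactly one solution.

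\begin{assumption}\label{as:2}
For a given $r\ge0$, the following holds on each $\cT_i$ at whose start \eqref{eq:mpc} is feasible. Along the trajectory, $(u_l^\star,\delta^\star)$ is continuous in $t$ and $\delta^\star\le2\alpha r$.
\end{assumption}

Assumption~2 of \cite{source} is the case $r=\bar r$, where
\begin{equation}\label{eq:rbar}
\bar r=\frac12\Big(\frac ak+\frac ka\Big),\qquad a=\Big(\frac{d^2-c^2}{2}\Big)^{1/\mu}.
\end{equation}
For $s\ge0$, define
\begin{equation}\label{eq:tau}
p(s)=s^2-2rs+1,\qquad \tau(s)=\frac\mu\alpha\int_0^s\frac{d\sigma}{p(\sigma)},
\end{equation}
with $\tau(s)=\infty$ if $p$ has a zero in $[0,s]$. The integral diverges at the first positive zero of $p$, if there is one. Hence $\tau$ is continuous as a map into $[0,\infty]$, and it is strictly increasing where finite. The \emph{timing condition} is
\begin{equation}\label{eq:timing}
\tau(a)\le T.
\end{equation}
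It involves only the design parameters and the bound $r$.

\begin{lemma}\label{lem:tube}
Let Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:timing} hold. If, at time $(i-1)T$, problem \eqref{eq:mpc} is feasible and the state is in $\cD_i$, then $x(t)\in\cD_i$ on $\cT_i$ and $x(iT)\in\cC_i$.
\end{lemma}

\begin{proof}
Shift time so that the period is $[0,T]$, and put $w(t)=[-h_i(x(t))]_+^{1/\mu}$. Then $x\in\cD_i$ means $w\le a$, and $x\in\cC_i$ means $w=0$. At any $t\in(0,T)$ with $w>0$, the function $w$ is differentiable, and \eqref{eq:barrier} with $\delta^\star\le2\alpha r$ gives
\[
\mu w^{\mu-1}\dot w\le2\alpha rw^\mu-\alpha w^{\mu+1}-\alpha w^{\mu-1},
\]
that is, $\dot w\le-\frac\alpha\mu p(w)$. We claim that
\begin{equation}\label{eq:tube}
\tau(w(t))\le(1-t/T)\,\tau(a),\qquad 0\le t\le T.
\end{equation}
Let $E(t)$ be the left side minus the right side, so that $E(0)\le0$. At any $t\in(0,T)$ with $0<E<\infty$, we have $w>0$ and $p(w)>0$, and therefore
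\[
\dot E=\frac{\mu\,\dot w}{\alpha\,p(w)}+\frac{\tau(a)}T\le-1+1=0.
\]
Suppose that $E(t_1)>0$, and let $t_0$ be the last time before $t_1$ with $E\le0$. By continuity, $0<E<\infty$ on a short interval to the right of $t_0$. The mean value theorem gives $E\le E(t_0)\le0$ on that interval, a contradiction. This proves \eqref{eq:tube}, which yields both $w(t)\le a$ and $w(T)=0$.
\end{proof}

\begin{lemma}\label{lem:timing}
Condition \eqref{eq:timing} holds if $r=\bar r$ and $a\le k$. It also holds, for every $a$, if $r=r_0$.
\end{lemma}

\begin{proof}
In the first case $a/k\le k/a$, so for $0\le s\le a$,
\begin{equation}\label{eq:factor}
p(s)=\Big(1-\frac{ks}a\Big)\Big(1-\frac{as}k\Big)\ge\Big(1-\frac{ks}a\Big)^2>0.
\end{equation}
Integrating gives $\tau(a)\le\frac{\mu a}{\alpha(1-k)}\le\frac{\mu k}{\alpha(1-k)}\le T$. In the second case, $\tau(a)\le\frac\mu\alpha\int_\R\frac{ds}{p(s)}=\frac{\mu\pi}{\alpha\sqrt{1-r_0^2}}\le T$.
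\end{proof}

\begin{remark}\label{rem:ak}
The restriction $a\le k$, or equivalently $d^2-c^2\le2k^\mu$, is implicit in \cite{source}. Inequality (24) there reads $a\le k(r_M-\sqrt{r_M^2-1})$ with $r_M\ge1$, and so forces $a\le k$. It does not follow from $r_M\le\bar r$ alone, since $\bar r$ is symmetric in $a$ and $k$. If $r=\bar r$ and $a\ge\sqrt k$, then $p$ vanishes at $k/a\le a$ and \eqref{eq:timing} fails.
\end{remark}

\subsection{Recursive Feasibility and Periodic Safety}

\begin{assumption}\label{as:3}
(i) Every $z\in\cX_F$ satisfies $\bar Az\in\cX_F$ and $\|\bar Az-z\|\le d-c$. (ii) This unforced motion is admissible for the planner: $0\in\cU_m$ and $\cX_F\subset\cX_T\ominus\cC$.
\end{assumption}

\begin{remark}\label{rem:terminal}
Only (i) and $\cX_F\subset\cX_T$ are written in \cite{source}. Part (ii) is used there when the shifted plan (26) is declared feasible. Example~\ref{ex:terminal} shows that neither half of (ii) can be dropped.
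\end{remark}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, together with \eqref{eq:timing}, which is automatic if $r=\bar r$ and $d^2-c^2\le2k^\mu$. If \eqref{eq:mpc} is feasible at $t=0$, then it is feasible at every update, $u(t)\in\cU$ for all $t\ge0$, and the closed-loop trajectory satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:mpc} is feasible at time $iT$, with optimal plan $(z,v)$. By \eqref{eq:state} and Assumption~\ref{as:3}(ii), all of $z_0,\dots,z_N$ lie in $\cX_T\ominus\cC\subset\cX_T$. Hence
\[
x(iT)\in\{z_0\}\oplus\cC\subset\cX_T,\qquad \cD_{i+1}=\{z_1\}\oplus\cD\subset\cX.
\]
By \eqref{eq:init} and \eqref{eq:rate}, $\|x(iT)-z_1\|\le c+(d-c)=d$. Lemma~\ref{lem:tube} now gives $x(t)\in\cD_{i+1}\subset\cX$ on $\cT_{i+1}$, and $\|x((i+1)T)-z_1\|\le c$. The last inequality is \eqref{eq:init} at time $(i+1)T$ for the plan
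\[
(z_1,\dots,z_N,\bar Az_N),\qquad(v_1,\dots,v_{N-1},0).
\]
The final step of this plan meets the remaining constraints by Assumption~\ref{as:3}, and its earlier steps inherit them from $(z,v)$. So \eqref{eq:mpc} is feasible at time $(i+1)T$, and induction on $i$ gives \eqref{eq:goal}. The input bound is \eqref{eq:input}.
\end{proof}

\section{Examples}
We now show that the conditions added to the statement of \cite{source} cannot be removed. All the examples use the following data, where $e_1=(1,0)$ and $\zeta=(d-c)e_1$:
\begin{gather*}
n_x=n_u=2,\quad g=0,\quad A=0,\quad B=I/T,\quad N=1,\\
\cU=\cU_m=[-d,d]^2,\quad \cX_F=\{0\},\quad x(0)=de_1,\\
\cX_T=\cC\cup(\{\zeta\}\oplus\cC),\quad \cX=\cX_T\oplus\cD .
\end{gather*}
This is allowed, since no hypothesis in \cite{source} ties $(A,B)$ to the plant. Here $\bar A=\bar B=I$, and Assumption~\ref{as:3} holds. The plan $z_0=\zeta$, $v_0=-\zeta$, $z_1=0$ is feasible from the state $de_1$, and every waypoint is the origin. Put $V=\frac12(\|x\|^2-c^2)$. Where $V>0$, the solution of \eqref{eq:qp} is $u_l^\star=0$ and
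\begin{equation}\label{eq:slack}
\delta^\star=\max\big\{-q,\ \dot V/V+\alpha(V^{1/\mu}+V^{-1/\mu})\big\}.
\end{equation}
Let $J$ denote the rotation by $\pi/2$.

\begin{theorem}\label{th:sharp}
For any design parameters and any $r\ge0$ with $\tau(a)>T$, there is a system for which Assumptions~\ref{as:1}--\ref{as:3} hold and \eqref{eq:mpc} is feasible at $t=0$, but $x(T)\notin\cX_T$.
\end{theorem}

\begin{proof}
Let $w$ solve $\dot w=-\frac\alpha\mu p(w)$ with $w(0)=a$. It is bounded above, because $p(s)>0$ for large $s$. If $p$ has a zero in $(0,a]$, then $w$ cannot cross that equilibrium. Otherwise $w$ needs the time $\tau(a)>T$ to reach $0$. In both cases $w$ exists and is positive on $[0,T]$.

Let $\psi(s)=-\alpha s^{1-1/\mu}p(s^{1/\mu})$. Choose $0<\varepsilon\le\min_{[0,T]}w^\mu$ so small that $\psi(\varepsilon)<0$, and set
\[
f(x)=\frac{\psi(\max\{V(x),\varepsilon\})}{\max\{\|x\|^2,c^2\}}\,x+\frac\pi TJx .
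\]
This field is locally Lipschitz, and $f(0)=0$. On $\partial\cC$ we have $L_fh_i=-\psi(\varepsilon)>0$, which gives Assumption~\ref{as:1}. Since $\frac{d}{dt}w^\mu=\psi(w^\mu)$, the trajectory on $[0,T]$ is
\[
x(t)=\sqrt{c^2+2w(t)^\mu}\,\Big(\cos\frac{\pi t}T,\ \sin\frac{\pi t}T\Big).
\]
Along it, \eqref{eq:slack} gives the constant slack $\delta^\star=2\alpha r$, as Assumption~\ref{as:2} requires on $\cT_1$. Finally, $x(T)=-\rho e_1$ with $\rho>c$, and this point is not in $\cX_T$. In particular \eqref{eq:mpc} is infeasible at time $T$, so there is no later period to check.
\end{proof}

In this construction the closed loop stops at time $T$. The statement of \cite{source} also fails if one assumes outright that the loop runs forever, with the slack bound $\bar r$ in every period.

\begin{example}\label{ex:forever}
Take $T=1$, $\mu=2$, $c=1$, $d=3$ and $k=1/5$. Then $a=2$, $\bar r=5.05$ and $\alpha\ge2\pi$. Let
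\[
f(x)=2\pi\min\{1,[\|x\|-1]_+\}\,(-x_2/3,\ 3x_1).
\]
Assumption~\ref{as:1} holds because $f=0$ on $\cC$. The trajectory is $x(t)=(3\cos2\pi t,\,9\sin2\pi t)$. It returns to $de_1$ at each update, so \eqref{eq:mpc} is always feasible. Along it,
\[
V=4+36\sin^22\pi t\ge24|\sin2\pi t|,
\]
and $\dot V\le144\pi|\sin2\pi t|$. Thus $\dot V/V\le6\pi\le3\alpha$. Also, $4\le V\le40$ gives $V^{1/2}+V^{-1/2}<7$. By \eqref{eq:slack}, $\delta^\star$ is continuous and $\delta^\star\le10\alpha<2\alpha\bar r$ at all times. Yet $\|x(1/4)\|=9$, while $\cX$ lies in the ball of radius $2d=6$. With the printed sign of Remark~\ref{rem:sign} the slack is continuous and negative, so the example applies to that reading too.
\end{example}

\begin{example}\label{ex:terminal}
Take $r=\bar r$, $a\le k$ and $d>2c$, and let $f(x)=-\lambda x+\frac\pi TJx$. For large $\lambda$, we have $\delta^\star=-q$ when $c\le\|x\|\le d$, and $\delta^\star=\max\{-q,-\lambda\|x\|^2/h_i\}$ when $\|x\|<c$. So Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}(i) hold, as does \eqref{eq:timing}. The state $x(T)=-de^{-\lambda T}e_1$ is nonzero and farther than $c$ from $\zeta$. Each of the following changes keeps the initial plan feasible.
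\begin{itemize}
\item Replace $\cX_T$ by $\{0\}\cup(\{\zeta\}\oplus\cC)$. Then $\cX_F\subset\cX_T$ and $0\in\cU_m$, but $x(T)\notin\cX_T$.
\item Replace $\cU_m$ by $\{-\zeta\}$. Then $\cX_F\subset\cX_T\ominus\cC$, but every plan must start at $\zeta$, so \eqref{eq:mpc} is infeasible at time $T$.
\end{itemize}
\end{example}

\section{Conclusions}
Under Assumptions~\ref{as:1}--\ref{as:3} and the condition $\tau(a)\le T$, periodic safety of the multi-rate controller follows from inequality \eqref{eq:tube} and a shift of the plan. No stability or invariance theorem is needed. By Theorems~\ref{th:main} and~\ref{th:sharp}, a choice of parameters and slack bound guarantees periodic safety for all systems meeting these assumptions, from all initially feasible states, exactly when $\tau(a)\le T$. The slack bound itself remains a hypothesis, as in \cite{source}. Deriving it from the plant and the input limits is a separate problem.

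\end{document}
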